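# Nearly Optimal Basins of Attraction for Robust Subspace Recovery in Fixed Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate an initialization must be for a subspace of fixed codimension $q$ to be recovered efficiently when only a fraction $\alpha$ of the data lies on it. The coordinates of the data along the initial subspace are arbitrary, subject to moment bounds. The normal coordinate of each outlier is drawn from a law that an adversary picks from a class $\mathcal F$, which is convex and invariant under rotations and random shifts. For every such class, an extremal problem on $\mathbb R^q$ defines a critical radius. Within this radius, up to constants, a gradient iteration with a score function depending on $\mathcal F$ converges linearly, with sample size polynomial in the dimension, $1/\alpha$ and the inverse accuracy. Beyond it, up to polylogarithmic factors in the radius and in $\alpha$, statistical query algorithms need superpolynomial resources. If continuous learning with errors is hard, so do all algorithms that tolerate inverse-polynomial noise, up to arbitrarily small polynomial factors. The radius has order $\alpha^{1/q}$ for bounded densities, $\alpha^{1/(q+\gamma)}$ for $\gamma$-Hölder densities, and $1/\sqrt{\log(1/\alpha)}$ for arbitrary locations with a Gaussian perturbation. One explicit score function attains all three.

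## 1 Introduction

In robust subspace recovery (RSR), $n_1$ of $N$ points in $\mathbb R^D$ lie on an unknown $d$-dimensional subspace $L_*$, and the other $n_0$ are outliers. Write $q=D-d$. The problem becomes hard in the worst case when the dimension-scaled signal-to-noise ratio
$$\delta_{\mathrm S}=\frac{n_1/d}{n_0/q}$$
falls below one [1]. A natural response is to start from a rough estimate $\hat L$ and refine it.

Lerman and Zhang [2] justified this strategy for the subspace-constrained Tyler's estimator (STE) of [3]. Under the generalized haystack model, with $q>2$, they showed that an initial angle of order $\delta_{\mathrm S}$ suffices. They asked whether this order is optimal, and whether a statistic that allows cancellation among outliers would certify a larger basin.

Behind these questions lies one that is not tied to STE: how accurate must the initialization be for *any* efficient algorithm to finish? We answer it, up to polylogarithmic factors for statistical query algorithms, for a general family of outlier models. We fix $q$ and let $d$ grow. This regime includes hyperplanes, and in it the condition $\delta_{\mathrm S}\ge1$ tolerates only a vanishing fraction of outliers.

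### 1.1 Earlier Guarantees and Lower Bounds

For $\delta_{\mathrm S}>1$ and data in general position, subspace search [1] and Tyler's estimator [4] need no initialization. In a smoothed model, tensor lifting reaches inlier fraction $(d/D)^\ell$ for each fixed $\ell$ [5], which tends to one in fixed codimension. List-decodable methods allow arbitrary outliers and nicely distributed inliers, but their accurate versions have running-time exponents that grow with $1/\alpha$ [6].

Among local results, the least absolute deviations energy has a wide basin when the spread of the inliers dominates the alignment of the outliers [7]. For anisotropic outliers, this condition generally fails at small inlier fractions. The theorem of [2] allows small fractions, at the price of an angle $O(\delta_{\mathrm S}/\mathcal A)$, where
$$\mathcal A=\frac q{n_0}\Big\|\sum_{\rm out}\frac{x_ix_i^\top}{\operatorname{dist}(x_i,L_*)^2}\Big\|.$$

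The closest lower bounds are statistical query (SQ) bounds for list-decodable and contaminated regression [8, 9], which build on the hidden-direction method of [10]. We know of no lower bound for RSR in terms of the accuracy of an initialization. Restricted models of computation can mispredict the complexity of RSR [11], so we also give a reduction from continuous learning with errors (CLWE) [12].

Several of our tools are borrowed. Characterizing a problem by a modulus over a convex class follows Donoho and Liu [13]. Using high frequencies to separate a sharp component from a smoother background is familiar from null estimation [14]. Geometrically decreasing scales appear in [15], and rejection sampling from periodic signals appears in [12, 16].

### 1.2 Contributions

We attach a radius $\theta_{\mathcal F}(\alpha)$ to every admissible outlier class $\mathcal F$, as defined below, and prove that it separates easy from hard initializations.

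- Theorem 3.3 gives linear convergence from accuracy $c\,\theta_{\mathcal F}(c\alpha)$, down to the noise level.
- Theorem 3.4 shows that SQ algorithms need $e^{c\lambda}$ resources once the initial error exceeds $\sqrt\lambda\,\theta_{\mathcal F}(C\lambda^q\alpha)$, for $C\le\lambda\le\lfloor d/q\rfloor$.
- Theorem 3.5 extends the lower bound, with a small polynomial loss, to all noise-tolerant polynomial-time algorithms, assuming that CLWE is hard.

Both questions of [2] have counterparts here, for a different iteration than STE. Under a third-moment condition on the inliers, the statistic $\mathcal A$ certifies an angle of order $\sqrt{\delta_{\mathrm S}/\mathcal A}$ (Corollary 3.2). Under the generalized haystack model, cancellation enlarges the angle to order $1/\sqrt{\log(1/\alpha)}$, also for $q=1,2$ (Section 3.5).

### 1.3 Inlier–Outlier Model and Notation

We write $x_i=(a_i,b_i)\in\hat L\oplus\hat L^\perp=\mathbb R^d\times\mathbb R^q$. The target is the graph $L_*=\{(a,Z_*a)\}$, and the initialization has accuracy $\theta$ if
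$$\|Z_*\|=\tan\angle(\hat L,L_*)\le\theta .$$
Here $\angle$ is the largest principal angle. The graph of any $Z$ makes an angle with $L_*$ whose sine is at most $\|Z-Z_*\|$.

**Inliers.** Let $0<\alpha\le1$ be the nominal inlier fraction, $\kappa\ge1$ and $\sigma\ge0$. The inliers are arbitrary points satisfying
$$\frac I\kappa\preceq\Sigma:=\frac1{\alpha N}\sum_{\rm in}a_ia_i^\top\preceq\kappa I,\qquad \max_{|u|=1}\frac1{\alpha N}\sum_{\rm in}|u^\top a_i|^3\le\kappa,\qquad \frac1{\alpha N}\sum_{\rm in}|b_i-Z_*a_i|^2\le\sigma^2. \tag{1}$$

**Outliers.** A nonempty class $\mathcal F$ of probability measures on $\mathbb R^q$ is *admissible* if it is convex, invariant under orthogonal maps, and closed under convolution with any probability measure. In the *$\mathcal F$-model*, the outliers' $a_i$ are arbitrary subject to $N^{-1}\sum_{\rm out}a_ia_i^\top\preceq\kappa I$. Their $b_i$ are independent, with arbitrary laws $f_i\in\mathcal F$. The adversary chooses the $a_i$ and $f_i$ knowing $L_*$ and the inliers. We let $r_{\mathcal F}$ be a radius such that some member of $\mathcal F$ gives mass at least $3/4$ to the centered ball of that radius.

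**Gaussian instances.** Our lower bounds hold already for the following distributions. Draw $a\sim\mathcal N(0,I_d)$. With probability $\alpha$, independently of $a$, set $b=Z_*a+\mathcal N(0,\sigma^2I_q)$. Otherwise, draw $b$ from a law in $\mathcal F$ that may depend on $a$. By standard covariance estimates and Chevet's inequality [17], a sample with $\alpha N\ge Cd^{3/2}$ satisfies the preceding conditions with high probability, with an absolute $\kappa$ and noise level $O(\sigma)$.

The constants $c,C>0$ depend only on $q$ and $\kappa$ unless stated otherwise. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_1$ for total variation. Densities are identified with measures, and $\hat f(\xi)=\int e^{-i\xi\cdot y}f(dy)$.

### 1.4 Structure of the Rest of the Paper

Section 2 describes the iteration. Section 3 states and discusses the results, Section 4 proves them, and Section 5 concludes. Appendix A computes the critical radius for specific classes.

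## 2 Description of the Algorithm

A *score* is a $\Lambda$-Lipschitz map $\psi:\mathbb R^q\to\mathbb R^q$ with $|\psi(h)-h|\le\Lambda|h|^2$. Our explicit example is
$$\psi^\circ(h)=\int\xi\,\sin(\xi\cdot h)\,\zeta(\xi)\,d\xi, \tag{2}$$
where $\zeta\ge0$ is smooth, radial, supported in $\{1/2\le|\xi|\le1\}$, and normalized by $\int\xi\xi^\top\zeta=I$. This is a Schwartz function all of whose moments vanish. We fix $\Lambda=\Lambda(q)\ge1$ large enough for $\psi^\circ$ and for the maps of Lemma 4.1.

Given a target accuracy $0<\tau<\theta$, set
$$\epsilon=\frac1{6\Lambda\kappa^2},\qquad \rho=1-\frac1{2\kappa^2},\qquad t_k=\frac{\sqrt q\,\theta}{\epsilon}\,\rho^k .$$
Let $K$ be the first index with $\epsilon t_K\le\tau$, so that $K\le C\log(2\theta/\tau)$. Starting from $Z_0=0$, the algorithm uses scores $\psi_0,\dots,\psi_{K-1}$ and computes
$$Z_{k+1}=Z_k+\frac{t_k}{\kappa\alpha N}\sum_{i=1}^N\psi_k\Big(\frac{b_i-Z_ka_i}{t_k}\Big)a_i^\top. \tag{3}$$
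Each step costs $O(Nd)$ operations and $N$ evaluations of a score. Unlike the weights of STE, the weights implicit in (2) change sign, so that outliers can cancel one another.

## 3 Statement and Discussion of the Recovery Theory

### 3.1 A Key Quantity for an Outlier Class

Fix a real radial Schwartz function $\phi$ on $\mathbb R^q$ such that $0\le\hat\phi\le1$, $\hat\phi(\xi)=1$ for $|\xi|\le1$, and $\hat\phi(\xi)=0$ for $|\xi|\ge2$. The function $\phi_t=t^{-q}\phi(\cdot/t)$ represents a unit point mass seen at resolution $t$.

**The masking modulus $\omega_{\mathcal F}$:** With closure taken in total variation, define
$$\omega_{\mathcal F}(t)=\sup\big\{\beta\ge0:\ \beta\,t\,\partial_1\phi_t\in\overline{\mathcal F-\mathcal F}\big\}.$$
Moving $\beta\phi_t$ a distance $t$ along the first axis changes it, to first order, by $-\beta t\,\partial_1\phi_t$. Thus $\omega_{\mathcal F}(t)$ is the largest mass whose motion at resolution $t$ can be offset by changing the outlier law. By convexity, the admissible values of $\beta$ form an interval. Also, $\omega_{\mathcal F}\le2/\|\partial_1\phi\|_1$.

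**The critical radius $\theta_{\mathcal F}$:** We define
$$\theta_{\mathcal F}(\alpha)=\inf\{t>0:\ \omega_{\mathcal F}(t)>\alpha\}.$$
It is the finest resolution at which the outliers can mask the inliers. It does not depend on $d$.

### 3.2 Generic Theory for Deterministic Outliers

The outliers enter (3) only through the *signed alignment statistics*
$$\mathcal B_k=\sup_{\|Z-Z_*\|_F\le t_k}\Big\|\frac1N\sum_{\rm out}\psi_k\Big(\frac{b_i-Za_i}{t_k}\Big)a_i^\top\Big\|_F .$$

**Proposition 3.1.** *Assume (1), $\|Z_*\|\le\theta$ and $\sigma\le\epsilon\tau$. If $\mathcal B_k\le\epsilon^2\alpha$ for all $k<K$, then*
$$\|Z_k-Z_*\|_F\le\sqrt q\,\theta\rho^k\qquad(0\le k\le K). \tag{4}$$
*In particular, $\|Z_K-Z_*\|_F\le\tau$.*

Even without cancellation, this improves the order of the angle in [2], which however needs no third-moment condition.

**Corollary 3.2.** *Normalize the data so that $|x_i|^2=D$, and assume (1) with $\alpha=n_1/N$ and $\sigma=0$. For arbitrary outliers, if $\|Z_*\|\le\theta\le c\sqrt{\delta_{\mathrm S}/\mathcal A}$, then (3) with $\psi_k=\psi^\circ$ satisfies (4) for all $k$.*

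### 3.3 Recovery Within the Critical Radius

**Theorem 3.3.** *Let $\mathcal F$ be admissible. Assume (1), the $\mathcal F$-model, and*
$$\|Z_*\|\le\theta\le c\,\theta_{\mathcal F}(c\alpha).$$
*Let $\tau\ge C\sigma$, $0<p<1$ and $M=1+r_{\mathcal F}/\tau$. There are scores $\psi_k$, depending only on $\mathcal F,\kappa,\alpha$ and $t_k$, for which (4) holds with probability at least $1-p$, provided that*
$$N\ge \frac{CM^2}{\alpha^2}\Big(d\log\frac2\alpha+\log\frac Kp\Big). \tag{5}$$

For a general class, the scores come from a duality argument and are not explicit. They are fixed functions on $\mathbb R^q$, and we count each evaluation as one operation. For the first three classes of Section 3.5, the score (2) suffices.

### 3.4 Hardness Beyond the Critical Radius

An SQ algorithm adaptively chooses functions $F:\mathbb R^D\to[-1,1]$ and receives their expectations up to an additive tolerance.

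**Theorem 3.4.** *Let $\mathcal F$ be admissible, $C\le\lambda\le\lfloor d/q\rfloor$, and*
$$\omega_{\mathcal F}(t)\ge C\lambda^q\alpha .$$
*Suppose that an SQ algorithm returns $Z$ with $\|Z-Z_*\|\le t$, with probability at least $1/2$, on every noiseless Gaussian instance with $\|Z_*\|\le\sqrt\lambda\,t$. Then it makes at least $e^{c\lambda}$ queries or uses a tolerance of at most $e^{-c\lambda}$.*

If $\theta>\sqrt\lambda\,\theta_{\mathcal F}(C\lambda^q\alpha)$, then a suitable $t<\theta/\sqrt\lambda$ exists by the definition of $\theta_{\mathcal F}$. The choice $\lambda=\log^2(d/\alpha)$, when it lies in the permitted range, makes the cost superpolynomial in $d/\alpha$. Theorems 3.3 and 3.4 therefore match up to polylogarithmic factors in $\theta$ and in the argument $\alpha$.

The obstruction is computational. If the members of $\mathcal F$ have no atoms, then almost surely no graph other than $L_*$ contains $d+1$ sample points. Exhaustive search then succeeds with $O(d/\alpha)$ points.

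**The CLWE assumption:** A CLWE sample is a pair $(y,\ \sqrt m\,w^\top y+e \bmod 1)$, where $y\sim\mathcal N(0,I_m)$, $e\sim\mathcal N(0,\varsigma^2)$, and the uniform unit vector $w$ is shared by all samples. We assume that, for every inverse polynomial $\varsigma$, no polynomial-size circuit family distinguishes such samples, with advantage $1/4$, from pairs whose second entry is uniform and independent. This assumption is supported by a quantum reduction from worst-case lattice problems [12]. As is customary, we ignore the discretization of real numbers.

**Theorem 3.5.** *Assume that CLWE is hard in this sense, and fix $k\ge1$. Let an admissible class $\mathcal F$ and the parameters $d,t,\alpha$ depend on $m$, with*
$$qm\le d\le m^k,\qquad \omega_{\mathcal F}(t)\ge Cm^{2q}\alpha .$$
*No algorithm running in time polynomial in $m$ returns $Z$ with $\|Z-Z_*\|\le t$, with probability at least $1/2$, on every Gaussian instance with $\|Z_*\|\le2\pi mt$ and $\sigma\le m^{-k}t$.*

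Since $m$ may be any fixed small power of $d$, the gap to Theorem 3.3 is an arbitrarily small polynomial factor.

### 3.5 Implications for Specific Outlier Models

**Proposition 3.6.** *The following classes are admissible. For all sufficiently small $\alpha$, their critical radii satisfy $\theta_{\mathcal F}(\alpha)\asymp\vartheta(\alpha)$.*

| | Class $\mathcal F$ | $\vartheta(\alpha)$ |
|---|---|---|
| (a) | every ball of radius $r$ has mass at most $r^s$, where $0<s\le q$ | $\alpha^{1/s}$ |
| (b) | densities with $C^\gamma$ Hölder norm at most one, where $\gamma>0$ | $\alpha^{1/(q+\gamma)}$ |
| (c) | an arbitrary law convolved with $\mathcal N(0,I_q)$ | $1/\sqrt{\log(2/\alpha)}$ |

*In each case, and for every $\alpha\le1$, the conclusion of Theorem 3.3 holds for $\theta\le c\,\vartheta(\alpha)$ with $\psi_k=\psi^\circ$ and $M=1$. The constants may also depend on $s$ or $\gamma$.*

Bounded densities correspond to $s=q$. Dilating a class multiplies its radius by the same factor. When $\alpha$ is a fixed negative power of $d$, Theorem 3.5 rules out a basin of radius $d^{\,\varepsilon}\vartheta(\alpha)$ in all three cases, for every $\varepsilon>0$. In cases (b) and (c), the basin is much wider than $\alpha^{1/q}$. Recovery thus succeeds even when outliers vastly outnumber inliers inside the slab that the initialization cannot resolve.

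**The generalized haystack model:** Here inliers and outliers are centered Gaussian vectors, with covariances of ranks $d$ and $D$ [7]. Suppose that their nonzero eigenvalues lie in $[1/\kappa_0,\kappa_0]$ and that $\hat L$ is independent of the sample. Given $a$, the coordinate $b$ of an outlier is Gaussian, and its covariance is a Schur complement bounded below by $I/\kappa_0$. Its law therefore belongs to a dilation of class (c).

Hence $\theta\le c(q,\kappa_0)/\sqrt{\log(2/\alpha)}$ suffices for any prescribed accuracy, with probability tending to one as $N\to\infty$. In fixed dimension and for small $\alpha$, the angle certified in [2] has order $\alpha$. Our lower bounds concern all of class (c) and do not apply to the purely Gaussian model.

**Smoothness alone does not determine the radius:** Replace the Gaussian in (c) by the uniform law on the unit ball, which has a discontinuous density. Its Fourier transform vanishes at some point $\xi_0e_1$ with $\xi_0>0$, and so does the transform of every element of $\overline{\mathcal F-\mathcal F}$. The transform of $t\partial_1\phi_t$ is nonzero there when $t\le1/\xi_0$. Thus $\theta_{\mathcal F}(\alpha)\ge1/\xi_0$ for every $\alpha$.

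## 4 Proofs of the Main Results

The upper and lower bounds are the two sides of one alternative. If $\beta t\partial_1\phi_t$ lies outside $\overline{\mathcal F-\mathcal F}$, a separating functional yields a score. If it lies inside, the outliers can cancel all low frequencies of the inliers. What remains oscillates too quickly in the unknown directions to be detected.

### 4.1 Proofs of Proposition 3.1 and Corollary 3.2

We show by induction that $\Delta=(Z_*-Z_k)/t_k$ satisfies $\|\Delta\|_F\le\epsilon$. This holds for $k=0$. Let $k<K$, so that $\sigma\le\epsilon\tau<\epsilon^2t_k$. For an inlier, put $r_i=b_i-Z_*a_i$ and $\eta_i=\psi_k(\Delta a_i+r_i/t_k)-\Delta a_i$. Then $|\eta_i|\le\Lambda|\Delta a_i|^2+\Lambda|r_i|/t_k$, and (3) gives
$$\frac{\|Z_*-Z_{k+1}\|_F}{t_k}\le\Big\|\Delta\Big(I-\frac\Sigma\kappa\Big)\Big\|_F+\frac1{\kappa\alpha N}\Big\|\sum_{\rm in}\eta_ia_i^\top\Big\|_F+\frac{\mathcal B_k}{\kappa\alpha}.$$

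If $\|U\|_F=1$, then $|Ua|^2$ is a convex combination of terms $(u^\top a)^2$ with $|u|=1$. By (1) and Jensen's inequality, $(\alpha N)^{-1}\sum_{\rm in}|Ua_i|^j\le\kappa$ for $j=2,3$. Hölder's inequality yields
$$\frac1{\alpha N}\sum_{\rm in}|\eta_i|\,|Ua_i|\le\Lambda\kappa\epsilon^2+\Lambda\sqrt\kappa\,\frac{\sigma}{t_k}\le2\Lambda\kappa\epsilon^2 .$$
The three terms therefore sum to at most $(1-\kappa^{-2})\epsilon+3\Lambda\epsilon^2=\rho\epsilon$. This proves the proposition.

For the corollary, define $r_i$ in the same way for outliers, so that $|r_i|\ge\operatorname{dist}(x_i,L_*)$. Let $\|\Delta\|_F\le1$. The definition of $\mathcal A$ and the normalization $|x_i|^2=D$ give
$$\sum_{\rm out}\frac1{|r_i|^{2}}\le \frac{n_0\mathcal A}q,\qquad \sum_{\rm out}\frac{|\Delta a_i|^2}{|r_i|^{2}}\le \frac{n_0\mathcal A}q.$$
Since $|\psi^\circ(y)|\le C/(1+|y|^2)$, we have $|\psi^\circ(h+z)|\le C(1+|z|^2)/|h|^2$. Apply this with $h=r_i/t_k$ and $z=\Delta a_i$. Using $|a_i|\le\sqrt D\le Cd$, we obtain
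$$\mathcal B_k\le \frac{Cd\,t_k^2\,n_0\mathcal A}{qN}=\frac{C\alpha\,t_k^2\mathcal A}{\delta_{\mathrm S}}\le\epsilon^2\alpha$$
when $c$ is small. The proposition now applies for every $\tau$. ∎

### 4.2 Proof of Theorem 3.3

The *bias* of a score $\psi$ at scale $t$ is $\sup_{f\in\mathcal F}|\int\psi(y/t)f(dy)|$.

**Lemma 4.1.** *If $\omega_{\mathcal F}(t)<\beta\le1$, there is a score with bias at most $C\beta$ at scale $t$ and with $\sup|\psi|\le C(1+r_{\mathcal F}/t)$.*

*Proof.* Rescale so that $t=1$, and let $\mathcal D=\mathcal F-\mathcal F$. The $L^1$ closure of $\mathcal D\cap L^1$ is convex and symmetric, and it does not contain $\beta\partial_1\phi$. By the Hahn–Banach theorem, some $g_0\in L^\infty$ satisfies
$$\sup_{h\in\mathcal D\cap L^1}\Big|\int g_0h\Big|<\beta\int g_0\,\partial_1\phi .$$
Let $g=g_0*\phi$ and $G=\sup|\nabla g|$. Then $G\ge|\partial_1g(0)|=\int g_0\partial_1\phi>0$.

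For $h\in\mathcal D$, splitting $\phi$ into positive and negative parts shows that $h*\phi\in\|\phi\|_1(\mathcal D\cap L^1)$. Consequently,
$$\Big|\int g\,dh\Big|=\Big|\int g_0\,(h*\phi)\Big|\le\|\phi\|_1\,\beta G. \tag{6}$$
Moreover, $\phi*\phi_{1/2}=\phi$. Hence $\nabla g=\nabla g*\phi_{1/2}$, and the second derivatives of $g$ are bounded by $CG$.

Choose $y_0$ with $|\nabla g(y_0)|\ge G/2$, and orthogonal maps $O_j$ with $O_je_j=\nabla g(y_0)/|\nabla g(y_0)|$. Define the coordinates of $\psi$ by
$$\psi^{(j)}(h)=\frac{g(y_0+O_jh)-g(y_0-O_jh)}{2|\nabla g(y_0)|}.$$
Then $\psi(0)=0$ and $D\psi(0)=I$. The first two derivatives of $\psi$ are bounded in terms of $q$, so $\psi$ is a score. For $f\in\mathcal F$, both images of $f$ under $h\mapsto y_0\pm O_jh$ belong to $\mathcal F$. Thus (6) bounds the bias by $C\beta$.

Finally, $\psi$ is bounded because $g$ is. Let $f\in\mathcal F$ give mass at least $3/4$ to the centered ball of radius $r_{\mathcal F}$. Comparing $\psi(h)$ with $\int\psi(h+y)f(dy)$ gives
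$$|\psi(h)|\le C\beta+\Lambda r_{\mathcal F}+\tfrac12\sup|\psi|.$$
Taking the supremum over $h$ completes the proof. ∎

**Lemma 4.2.** *In the $\mathcal F$-model, suppose that $\sup|\psi_k|\le CM$ and that $\psi_k$ has bias at most $\epsilon^2\alpha/(2\sqrt\kappa)$ at scale $t_k$. Under (5), $\mathcal B_k\le\epsilon^2\alpha$ with probability at least $1-p/K$.*

*Proof.* Let $X(Z)$ be the matrix in the definition of $\mathcal B_k$. If $\|U\|_F=1$, then $\sum_{\rm out}|Ua_i|^2\le\kappa N$. For fixed $Z$, the law of $b_i-Za_i$ belongs to $\mathcal F$. The Cauchy–Schwarz inequality therefore gives
$$\|\mathbb EX(Z)\|_F\le\frac{\epsilon^2\alpha}2,\qquad \|X(Z)-X(Z')\|_F\le\frac{\Lambda\kappa}{t_k}\|Z-Z'\|_F .$$
By Hoeffding's inequality, $\langle X(Z)-\mathbb EX(Z),U\rangle$ exceeds $\epsilon^2\alpha/8$ with probability at most $\exp(-cN\alpha^2/M^2)$.

Take a $1/2$-net of the unit sphere for $U$, and a net of mesh $\epsilon^2\alpha t_k/(4\Lambda\kappa)$ of the ball for $Z$. There are at most $(C/\alpha)^{qd}$ pairs. By (5) and a union bound, with probability at least $1-p/K$, we have $\|X-\mathbb EX\|_F\le\epsilon^2\alpha/4$ on the net. Passing to the whole ball adds at most $\epsilon^2\alpha/4$. ∎

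To prove the theorem, take $c$ small. Then $t_0<\theta_{\mathcal F}(c\alpha)$, so $\omega_{\mathcal F}(t_k)\le c\alpha$ for all $k$. Choose $\psi_k$ by Lemma 4.1 with $\beta=2c\alpha$. Since $t_k>\tau$ for $k<K$, Lemma 4.2 applies to each of these scores. A union bound over $k$ and Proposition 3.1 finish the proof. ∎

### 4.3 An Auxiliary Construction for the Lower Bounds

In the rest of Section 4, we rescale $b$ so that $t=1$, and write $\omega=\omega_{\mathcal F}(1)$.

**Lemma 4.3.** *Let $R\ge1$, $\eta>0$ and $0<\alpha\le c\,\omega R^{-q}$. There are a probability density $g$ and laws $f_z\in\mathcal F$, depending measurably on $z\in\mathbb R^q$, such that*
$$\big\|(1-\alpha)f_z+\alpha\,\phi(\cdot-z)-g\big\|_1\le\eta\qquad(|z|\le R). \tag{7}$$
*Moreover, $g\ge c\,\omega R^{-q}$ on $\{|y|\le2R\}$, and every mixture of the $f_z$ belongs to $\mathcal F$.*

*Proof.* Let $\beta=\omega/2$. By rotation invariance, there are $f_j,f_j'\in\mathcal F$ with $\|f_j-f_j'-\beta\partial_j\phi\|_1\le\eta$ for $1\le j\le q$. The analytic function $\partial_j\phi$ does not vanish identically on the unit ball. After decreasing $\eta$, we may therefore assume that $f_j+f_j'$ gives that ball mass at least $c\beta$.

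Let $\mu$ be the probability density proportional to $(1+|y|/R)^{-q-1}$, and set
$$g_0=\frac1{2q}\sum_j(f_j+f_j')*\mu,\qquad g=(1-\alpha)g_0+\alpha\phi .$$
We have $g_0\ge c\beta\mu$ and $|\phi|\le CR^q\mu$. If the constant in the hypothesis is small, then $g\ge c\beta\mu$. Hence $g$ is a probability density with the stated lower bound.

For $|z|\le R$, define
$$v_j(y)=\frac{\alpha}{(1-\alpha)\beta}\;z_j\int_0^1\phi_{1/2}(y-uz)\,du ,$$
and set $v_j=0$ for $|z|>R$. The line integral of $|\phi_{1/2}(y-\cdot)|$ over the segment $[0,z]$ is at most $C(1+\operatorname{dist}(y,[0,z]))^{-q-1}\le CR^q\mu(y)$. Thus $|v_j|\le\mu/(2q)$, and
$$f_z=\sum_j\Big[f_j*\Big(\frac\mu{2q}+v_j\Big)+f_j'*\Big(\frac\mu{2q}-v_j\Big)\Big]$$
belongs to $\mathcal F$. A mixture of these laws has the same form.

Finally, $\phi*\phi_{1/2}=\phi$ implies, for $|z|\le R$, that
$$\sum_j\beta\,\partial_j\phi*v_j=\frac\alpha{1-\alpha}\int_0^1z\cdot\nabla\phi(\cdot-uz)\,du=\frac\alpha{1-\alpha}\big(\phi-\phi(\cdot-z)\big).$$
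Since $f_z=g_0+\sum_j(f_j-f_j')*v_j$ and $\sum_j\|v_j\|_1\le1$, this proves (7). ∎

Both lower bounds use the same subspaces. Split the first $qm$ coordinates of $a$ into blocks $a^{(1)},\dots,a^{(q)}\in\mathbb R^m$. For a unit vector $w\in\mathbb R^m$, let
$$Z_wa=\theta\,\big(w^\top a^{(1)},\dots,w^\top a^{(q)}\big).$$
Then $\|Z_w\|=\theta$ and $\|Z_w-Z_{w'}\|=\theta|w-w'|$.

### 4.4 Proof of Theorem 3.4

Take $m=\lfloor d/q\rfloor$ and $\theta=\sqrt\lambda$, and apply Lemma 4.3 with $R=2\lambda$ and $\eta=e^{-\lambda}$. Let $P_w$ be the Gaussian instance in which $b$, given $a$, has law $\alpha\delta_z+(1-\alpha)f_z$ with $z=Z_wa$. Let $P_0=\mathcal N(0,I_d)\otimes g$. Define the signed measure
$$S_w(da,db)=\mathcal N(0,I_d)(da)\,\big(\delta_{Z_wa}-\phi(\cdot-Z_wa)\big)(db).$$
Since $\mathbb P(|Z_wa|>R)\le e^{-\lambda/2}$, inequality (7) gives
$$\|P_w-P_0-\alpha S_w\|_1\le Ce^{-\lambda/2}. \tag{8}$$

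**The effect of one query:** Fix $F$ with $|F|\le1$, and let $w,w'$ be independent and uniform on the sphere. Put $s(w)=\operatorname{sign}(S_wF)$ and $\bar S=\mathbb E_w[s(w)S_w]$, so that $\mathbb E_w|S_wF|=\bar SF$. For fixed $a$, the Fourier transform of $\bar S$ in $b$ is
$$(1-\hat\phi(\xi))\;\mathbb E_w\big[s(w)e^{-i\xi\cdot Z_wa}\big].$$
Its squared modulus, integrated over $\xi$ and averaged over $a$, is at most
$$J=\mathbb E_{w,w'}\int_{|\xi|\ge1}e^{-\lambda|\xi|^2|w-w'|^2/2}\,d\xi .$$

If $|w-w'|\ge1/2$, the integral is at most $Ce^{-\lambda/16}$. Otherwise it is at most $C|w-w'|^{-q}$. The spherical cap bound $\mathbb P(|w-w'|\le r)\le r^{m-1}$, valid for $r\le1$, shows that the second case contributes at most $C2^{-m}$. Since $m\ge\lambda$, we get $J\le Ce^{-\lambda/16}$.

By Plancherel's theorem, $\bar S$ has a density with respect to $\mathcal N(0,I_d)\otimes db$, with $L^2$ norm at most $\sqrt J$. By Markov's inequality, $|S_w|$ gives mass at most $C\sqrt\lambda/T$ to $\{|b|>T\}$. Applying the Cauchy–Schwarz inequality on $\{|b|\le T\}$, we obtain
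$$\mathbb E_w|S_wF|\le CT^{q/2}e^{-\lambda/32}+C\sqrt\lambda/T.$$
With $T=e^{\lambda/(32q)}$, this and (8) yield $\mathbb E_w|P_wF-P_0F|\le Ce^{-c_1\lambda}$ for some $c_1=c_1(q)>0$.

**Conclusion of the proof:** Suppose that the algorithm makes at most $e^{c_1\lambda/3}$ queries, each with tolerance at least $e^{-c_1\lambda/3}$. Let the oracle answer $P_0F$ whenever that answer is valid. Fix the algorithm's random bits and consider the run in which all answers are $P_0F$. Its queries and its output $Z$ do not depend on $w$. By Markov's inequality and a union bound, the actual run coincides with it except with probability $Ce^{-c_1\lambda/3}$ over $w$.

For $\lambda\ge16$, the set of $w$ with $\|Z-Z_w\|\le1$ has diameter at most $1/2$, and hence measure at most $2^{1-m}$. The success probability, averaged over $w$, is therefore below $1/2$ once $\lambda\ge C$. ∎

### 4.5 Proof of Theorem 3.5

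Take $\theta=2\pi m$ and $\varsigma=m^{-k-2}$, and apply Lemma 4.3 with $R=m^2$ and $\eta=2^{-m}$. We convert CLWE samples into samples of a Gaussian instance. An error is *negligible* if it decays faster than every power of $m$.

**First step: changing the period.** Let $\Gamma\ge m$, $n=\lceil\Gamma^2/m\rceil$ and $\varrho=\Gamma/\sqrt{nm}$, so that $1-1/m\le\varrho^2\le1$. Add $n$ CLWE samples and divide the first entry by $\sqrt n$. This gives $y\sim\mathcal N(0,I_m)$ together with $\sqrt{nm}\,w^\top y+\mathcal N(0,n\varsigma^2)$ modulo one.

Accept the pair with probability $\exp(-(\varrho^{-2}-1)|y|^2/2)$. The acceptance rate is $\varrho^m\ge1/2$, and after acceptance $y'=y/\varrho$ is standard Gaussian. Since $n\le\Gamma^2$, adding further noise produces
$$w^\top y'+\mathcal N(0,\varsigma^2)\quad\text{modulo }1/\Gamma .$$

Given $0<\ell\le2\pi$ and an orthogonal map $O$ of $\mathbb R^q$, repeat this $q$ times with $\Gamma=\theta/\ell$. Stack the vectors $y'$ as the rows of a matrix $Y$. Use the rows of $OY$ as the blocks of $a$, and fill the other coordinates with independent Gaussians. We then know $a\sim\mathcal N(0,I_d)$, and we know
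$$z=Z_wa+\mathcal N(0,\theta^2\varsigma^2I_q)\quad\text{modulo the lattice }\ell O\mathbb Z^q .$$
The joint law of $(a,z)$ does not depend on $(\ell,O)$. The expected number of CLWE samples used is $O(m/\ell^2)$.

**Second step: a mixture of periodic measures.** We claim that, for some $c_2=c_2(q)>0$,
$$1+c_2(\delta_0-\phi)=\mathbb E\,\Pi, \tag{9}$$
where $1$ denotes Lebesgue measure and the random nonnegative measure $\Pi$ has one of two forms:

- a comb $\ell^q\sum_{y\in\ell O\mathbb Z^q}\delta_y$ with $1\le\ell\le2$;
- a wave $1\pm\cos(\xi\cdot y)$ with $|\xi|\ge1$, where all moments of $|\xi|$ are finite.

Let $\ell$ have a smooth density supported in $[1,2]$, let $O$ be Haar distributed, and let $\Psi$ be the expected comb. The vector $(2\pi/\ell)Oe_1$ has a smooth radial density $p_0(|\xi|)$, supported in $\pi\le|\xi|\le2\pi$. By Poisson summation, $\hat\Psi=(2\pi)^q\delta_0+W$, where
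$$W(\xi)=(2\pi)^q\sum_{n\in\mathbb Z^q\setminus\{0\}}|n|^{-q}\,p_0\Big(\frac{|\xi|}{|n|}\Big)=|\xi|^{-q}\sum_{n\in\mathbb Z^q}V\Big(\frac n{|\xi|}\Big),$$
and $V(x)=(2\pi)^q|x|^{-q}p_0(1/|x|)$ is smooth and compactly supported. The first expression shows that $W=0$ for $|\xi|\le1$. The second is a Riemann sum. By Poisson summation again, it tends to
$$c_0:=\int V=\mathbb E\,\ell^q$$
faster than every power of $1/|\xi|$.

Thus $H=c_0(1-\hat\phi)-W$ is real, even, rapidly decaying, and zero on the unit ball. Let $c_3=(2\pi)^{-q}\int|H|$. Comparing Fourier transforms gives
$$\Psi+(2\pi)^{-q}\int|H(\xi)|\,\big(1+\operatorname{sign}H(\xi)\cos(\xi\cdot y)\big)\,d\xi=(1+c_3)+c_0(\delta_0-\phi).$$
Dividing by $1+c_3$ proves (9).

**Third step: generating the instance.** Draw $\Pi$. It is periodic with respect to a lattice allowed in the first step; for a wave, take $\ell=2\pi/|\xi|$ and $Oe_1=\xi/|\xi|$. We can therefore obtain $a$ and the translate $\Pi_z$ of $\Pi$ by $z$, in expected polynomial time.

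Let $\Omega=\{|y|\le2R\}$, with volume $|\Omega|$ and uniform law $U_\Omega$. For large $m$, we have $\Pi_z(\Omega)\le2|\Omega|$. Draw $b$ from the subprobability measure $\Pi_z|_\Omega/(2|\Omega|)$, and with the remaining probability draw it from $U_\Omega$. The event $|z|>R$ has negligible probability, and so does the tail $\int_{|y|>R}|\phi|$. By (9), the law of $b$ given $(a,z)$ is therefore, up to a negligible error,
$$U_\Omega+\frac{c_2}{2|\Omega|}\big(\delta_z-\phi(\cdot-z)\big).$$

Keep this $b$ with probability $p_1=2|\Omega|\alpha/c_2$. Otherwise replace it by an independent draw from $(g-p_1U_\Omega)/(1-p_1)$. This is a probability law, because Lemma 4.3 and the hypothesis on $\omega$ give $g>2\alpha/c_2$ on $\Omega$. The resulting conditional law is
$$g+\alpha\big(\delta_z-\phi(\cdot-z)\big)$$
up to a negligible error. By (7), it is negligibly close to $\alpha\delta_z+(1-\alpha)f_z$. Averaging over the noise in $z$ gives a Gaussian instance with $Z_*=Z_w$ and $\sigma=\theta\varsigma\le m^{-k}$.

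**Fourth step: distinguishing.** Run the supposed algorithm on these samples. If $\|Z-Z_w\|\le1$, then the first block of the first row of $Z/\theta$ is a vector $\hat w$ with $|\hat w-w|\le1/(2\pi m)$. Take a fresh pair $(y,u)$, and accept if $u-\sqrt m\,\hat w^\top y$ is within $1/100$ of an integer.

For CLWE samples, the acceptance probability is at least $1/2-o(1)$. For uniform samples it is at most $1/50$. By Markov's inequality, stopping the sampler after a suitable polynomial time loses at most $1/10$. The replacement draws in the third step are independent of the input, so by averaging they can be fixed inside the circuit. The advantage exceeds $1/4$, which contradicts the assumption. ∎

## 5 Conclusion

In fixed codimension, the accuracy that efficient RSR requires of an initialization is governed by a modulus of the outlier class on $\mathbb R^q$. This holds for every admissible class, up to polylogarithmic factors for SQ algorithms and, under the CLWE assumption, up to small polynomial factors for all noise-tolerant algorithms.

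Three questions remain. We have not tracked the dependence on $q$, and large codimension may behave differently. Our scores are explicit only for particular classes. Finally, we have not determined the exact basin of STE itself.

## Appendix A. Proof of Proposition 3.6

Each class is convex and is preserved by orthogonal maps and by averaging translates, so it is admissible. Let $0<t\le1$.

**Upper bounds on the bias of $\psi^\circ$:** In case (a), the decay $|\psi^\circ(h)|\le C(1+|h|)^{-q-1}$ and a sum over dyadic shells bound the bias at scale $t$ by $Ct^s$.

In case (b), let $T$ be the Taylor polynomial of $f$ at zero of degree $\lceil\gamma\rceil-1$, so that $|f(y)-T(y)|\le C|y|^\gamma$. Since all moments of $\psi^\circ$ vanish,
$$\Big|\int\psi^\circ(y/t)f(y)\,dy\Big|=t^q\Big|\int\psi^\circ(h)\big(f(th)-T(th)\big)\,dh\Big|\le Ct^{q+\gamma}.$$

In case (c), formula (2) and the bound $|\hat f(\xi/t)|\le e^{-|\xi|^2/(2t^2)}$ give a bias of at most $Ce^{-1/(8t^2)}$.

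For $\theta\le c\,\vartheta(\alpha)$, Lemma 4.2 therefore applies to $\psi^\circ$ with $M=1$ at every scale $t_k$. Proposition 3.1 gives the recovery statement.

**Upper bounds on $\omega_{\mathcal F}$:** Since $\hat\phi=1$ on the support of $\zeta$, integration by parts shows that the first coordinate of $\psi^\circ(\cdot/t)$ has integral $-1$ against $t\partial_1\phi_t$. Hence $\omega_{\mathcal F}(t)$ is at most twice the bias of $\psi^\circ$.

**Lower bounds on $\omega_{\mathcal F}$:** Let $h=\beta t\partial_1\phi_t$. In cases (a) and (b), take the envelope $E(y)=C\beta t^{-q}(1+|y/t|^2)^{-q}\ge|h(y)|$. Let $f_0$ be a Gaussian density wide enough to satisfy the constraint of the class with a factor $1/2$ to spare. For $\beta\le c$, the functions
$$f'=E+(1-\|E\|_1)f_0,\qquad f=f'+h$$
are probability densities. A ball of radius $r$ has $E$-mass at most $C\beta(r/t)^s$. The $C^\gamma$ norms of $E$ and $h$ are at most $C\beta t^{-q-\gamma}$. Thus $f,f'\in\mathcal F$ for $\beta=ct^s$ in case (a), and for $\beta=ct^{q+\gamma}$ in case (b).

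In case (c), $h=\mathcal N(0,I_q)*\nu$, where $\hat\nu(\xi/t)=i\beta\xi_1\hat\phi(\xi)e^{|\xi|^2/(2t^2)}$. This function of $\xi$ is supported in $|\xi|\le2$, and its derivatives of order at most $2q$ are bounded by $C\beta e^{3/t^2}$. Hence $\|\nu\|_1\le C\beta e^{3/t^2}$. The function $\nu$ is real and has integral zero. For $\beta=ce^{-3/t^2}$, it is therefore a difference of two probability measures.

We have shown that $\omega_{\mathcal F}(t)\asymp t^s$ in case (a), $\omega_{\mathcal F}(t)\asymp t^{q+\gamma}$ in case (b), and $ce^{-3/t^2}\le\omega_{\mathcal F}(t)\le Ce^{-1/(8t^2)}$ in case (c). Inverting these bounds gives the table. ∎

## References

[1] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.

[2] G. Lerman and T. Zhang. Theoretical guarantees for the subspace-constrained Tyler's estimator. arXiv preprint, 2024.

[3] F. Yu, T. Zhang and G. Lerman. A subspace-constrained Tyler's estimator and its applications to structure from motion. CVPR, 2024.

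[4] T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Information and Inference* 5, 2016.

[5] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019.

[6] A. Bakshi and P. K. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA, 2021.

[7] T. Maunu, T. Zhang and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. *Journal of Machine Learning Research* 20, 2019.

[8] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas and A. Stewart. Statistical query lower bounds for list-decodable linear regression. NeurIPS, 2021.

[9] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.

[10] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

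[11] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.

[12] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.

[13] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics* 19, 1991.

[14] J. Jin and T. T. Cai. Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *Journal of the American Statistical Association* 102, 2007.

[15] B. Mukhoty, G. Gopakumar, P. Jain and P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. AISTATS, 2019.

[16] I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS, 2022.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
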